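\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Polynomial shrinkage estimators of every degree: the optimal gain and
domination of the positive-part James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study estimators of a $p$-variate normal mean whose shrinkage
factor is a polynomial in $1/\|X\|^2$, under the balanced loss function. We first
construct one estimator of each degree $k$ for which the risk is finite, each
strictly better than the preceding one. The largest gain over the James--Stein
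estimator has order $\min(1,k^4/p)$, and from a degree of order $p^{1/4}$ onward
the estimators dominate the positive-part James--Stein estimator. We then prove
that both orders are optimal. Finally, in high dimension, polynomials of degree
$O(p^{1/4})$ match every spherically symmetric improvement on the James--Stein
estimator up to any prescribed additive error, without losing domination.
\end{abstract}

\section{Introduction}
Let $X\sim N_p(\theta,I_p)$ with $p\ge3$. Since the work of Stein \cite{s56} and
James and Stein \cite{js61}, it has been known that shrinkage improves the
maximum likelihood estimator (MLE) $X$ under quadratic loss. The James--Stein
estimator is in turn dominated by its positive part (Baranchik \cite{b64}), and
many other improvements have been found. Li and Kuo \cite{lk82} and Guo and Pal
\cite{gp92} added negative powers of $\|X\|$, with nonnegative coefficients, to
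the shrinkage factor; Guo and Pal obtained a sequence of successive improvements.
Kubokawa \cite{k91,k94} gave an admissible improvement and a general sufficient
condition. Maruyama \cite{m07} and Maruyama and Takemura \cite{mt25,mt26} gave
further smooth improvements, including rational shrinkage factors of degree about
$\sqrt p$. In all these results the estimator being dominated is the James--Stein
estimator. Its positive part is much harder to dominate. Shao and Strawderman
\cite{ss94} achieved this with a non-polynomial perturbation.

The balanced loss of Zellner \cite{z94} measures goodness of fit as well as
precision, and contains quadratic loss as a special case. Improvements on the
James--Stein estimator under this loss are studied in \cite{htb21,bh22}. Our
starting point is the paper of Benkhaled, Terbeche and Hamdaoui \cite{bth21} on
the \emph{polynomial estimators}
\[
\Big(1+\frac{a_1}{\|X\|^2}+\dots+\frac{a_k}{\|X\|^{2k}}\Big)X ,
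\]
which are said to have degree $k$ if $a_k\ne0$. They constructed estimators of
degrees $2$, $3$ and $4$, each dominating the one before. The gain of these
estimators over the James--Stein estimator is $O(1/p)$. More generally, adding
terms with nonnegative coefficients up to degree $k$ gains at most
$4(k-1)^2/(p-2)$ (Proposition \ref{p:mono}). The positive part gains an amount of
order $1$.

Here we determine how much can be obtained by raising the degree.
\begin{itemize}
\item The sequence of strict improvements can be carried through every degree $k$
with finite risk, that is, $p>4k-2$. The gain at the origin has order
$\min(1,k^4/p)$, and all terms of degree at least $Cp^{1/4}$ dominate the
positive-part estimator. For large $p$ the sequence begins with the estimators of
\cite{bth21} (Theorem \ref{t:main}).
\item No polynomial improvement of degree $k$ gains more than $Ck^4/p$ at any
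$\theta$. Hence the least degree that dominates the positive-part estimator has
exact order $p^{1/4}$ (Theorem \ref{t:upper}).
\item For large $p$, every spherically symmetric improvement on the James--Stein
estimator, or on its positive part, is matched within $\eps$ by a polynomial
improvement of degree at most $C_\eps p^{1/4}$ (Theorem \ref{t:complete}).
\end{itemize}
To our knowledge, no polynomial estimator was previously known to dominate the
positive-part estimator under quadratic loss.

Section 2 collects the tools. In Section 3 we compute the risks, construct the
estimators and prove their optimality. Section 4 gives a numerical example. The
proofs of three technical lemmas are in the Appendix.

\section{Preliminaries}
We use the notation
\[
n=p-2,\quad \tau=\sqrt{n/2},\quad \lambda=\|\theta\|^2,\quad S=\|X\|^2,
\]
\[
V=n/S,\quad \bar V=\max(V,1),\quad U=1-V,\quad T=\tau U .
\]
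The real variables $s,v,\bar v,u,t$ are related in the same way. We put
$x_\pm=\max(\pm x,0)$. Expectation is denoted by $E$, and by $E_0$ when
$\theta=0$. The letters $c,C$ denote positive constants that may change from line
to line. They do not depend on $p$, $\lambda$ or the degree.

Let $f_\nu$ be the central $\chi^2_\nu$ density and $\varphi$ the standard normal
density. We represent $S\sim\chi^2_p(\lambda)$ as a mixture: $K$ is Poisson with
mean $\lambda/2$ and, given $K$, $S$ has density $f_\nu$ with $\nu=p+2K$.

The first lemma reduces many inequalities to the case $\theta=0$. The same device
is used in \cite{bth21,mt25}.

\begin{lemma}\label{l:mlr}
Let $w\ge0$ and $B$ be functions of $S$, with $B$ nonincreasing,
$0<Ew<\infty$ and $Ew|B|<\infty$. Then $E(wB)/Ew$ is nonincreasing in $\lambda$.
\end{lemma}
\begin{proof}
The family $\chi^2_p(\lambda)$ has monotone likelihood ratio \cite{k68}. This
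property is preserved when the densities are multiplied by $w$ and normalized.
\end{proof}

\begin{lemma}\label{l:chi}
\begin{itemize}
\item[i)] For integers $j<p/2$, $E_0V^j=\prod_{i=0}^{j-1}(1-2i/n)^{-1}$. For each
fixed $a>0$, $E\bar V^{a\tau}\le C_a$ for all $\lambda$ and all large $p$.
\item[ii)] If $p\to\infty$ and $\lambda/(2\tau)\to\mu<\infty$, then
$K/\tau\to\mu$ in $L^2$, and the density of $T$ tends to $\varphi(t-\mu)$ locally
uniformly.
\item[iii)] If $\lambda\le p$, then with probability at least $1/2$ we have
$V\ge c$ and $U_+\le C(\lambda+\sqrt p)/p$.
\end{itemize}
\end{lemma}
\begin{proof}
i) The formula is a gamma integral. It gives $EV^j\le E_0V^j\le e^{2j^2/n}$ for
$j\le n/4$. Take $j=\lceil a\tau\rceil$.

ii) The claim on $K$ follows from its mean and variance. The variable
$Y=(S-n)/(2\tau)$ tends in law to $N(\mu,1)$. For $p\ge4$ its characteristic
function has modulus at most $(1+x^2/\tau^2)^{-p/4}\le(1+x^2/2)^{-1}$. By Fourier
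inversion its density converges uniformly. Finally $T=Y/(1+Y/\tau)$.

iii) The variance of $S$ is at most $6p$. By Cantelli's inequality,
$S\le p+\lambda+\sqrt{6p}$ with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{l:poly}
Let $P$ be a polynomial of degree at most $d$, and $M=\max_{[0,1]}|P|$.
\begin{itemize}
\item[i)] $|P'|\le2d^2M$ on $[0,1]$.
\item[ii)] If $d<\tau$, then $|P(u)|\le e^{2d^2/\tau}\,\bar v^{\tau}M$ for all
$u\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part i) is Markov's inequality \cite{be95}. For ii), let $u=-\sinh^2y$ with
$y>0$, so that $v=\cosh^2y$. Chebyshev's growth inequality \cite{be95} gives
$|P(u)|\le M\cosh(2dy)\le Me^{2dy}$. For $x=d/\tau$, the weighted
arithmetic--geometric mean inequality gives
\[
\cosh y\ge e^{xy}(1+x)^{-(1+x)/2}(1-x)^{-(1-x)/2}\ge e^{xy-x^2}.
\]
Raise this to the power $2\tau$.
\end{proof}

We also need a classical case of Bernstein's weighted approximation theorem; see
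\cite{l07}.

\begin{lemma}\label{l:bern}
If $g$ is continuous with compact support and $\eps>0$, there is a polynomial $Q$
such that $|Q(t)-g(t)|\le\eps e^{|t|/2}$ for all real $t$.
\end{lemma}

\section{Main results}
A known variance $\sigma^2$ can be removed by scaling, so we keep the model
$X\sim N_p(\theta,I_p)$.

\begin{definition}
For $0\le\omega<1$, the balanced loss and its risk are
\[
L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2,
\qquad R_\omega(\delta,\theta)=EL_\omega(\delta,\theta).
\]
An estimator is spherically symmetric if it has the form $g(S)X$ with $g$
measurable.
\end{definition}

Our estimators are built from the Fej\'er kernel. Define a polynomial $F_N$ of
degree $N-1$ and, for $N\ge2$, a polynomial $A_N$ of degree $N-2$ by
\[
F_N(\sin^2x)=\frac{\sin^2Nx}{N^2\sin^2x},\qquad
A_N(u)=\frac{1-F_N(u)}{\kappa_Nu},\qquad \kappa_N=\frac{N^2-1}{3}.
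\]
Define also the entire functions $F(t)=\sin^2(\sqrt{3t})/(3t)$ and
$A(t)=(1-F(t))/t$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:fejer}
For $0\le u\le1$,
\[
0\le F_N(u)\le\frac1{1+\kappa_Nu}\le A_N(u)\le\min\Big(1,\frac1{\kappa_Nu}\Big),
\]
and $A_N(u)\ge1$ for $u\le0$. As $N\to\infty$, $F_N(t/\kappa_N)\to F(t)$ and
$A_N(t/\kappa_N)\to A(t)$ locally uniformly in the complex plane. Moreover
$0\le F(t)\le1/(1+t)$ for $t\ge0$, and $1\le F(t)\le e^{-t}$ for $t\le0$.
\end{lemma}

\subsection{James--Stein estimators and minimaxity}
Every spherically symmetric estimator can be written as
\[
\delta_\psi=X-(1-\omega)\frac{n-\psi(U)}{S}\,X .
\]
The choice $\psi=0$ gives the James--Stein estimator $\delta_{JS}$ for the loss
$L_\omega$. For $k\ge2$, $\delta_\psi$ is a polynomial estimator of degree $k$
exactly when $\psi$ is a polynomial of degree $k-1$. We define the \emph{gain}
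\[
G_\psi(\lambda)=\frac{R_\omega(\delta_{JS},\theta)-R_\omega(\delta_\psi,\theta)}
{(1-\omega)^2}.
\]
The following formulas are standard. They combine the reduction to quadratic loss
of Dey, Ghosh and Strawderman \cite{dgs99} with Stein's identity \cite{s81}.

\begin{proposition}\label{p:risk}
The gain does not depend on $\omega$, and
\begin{equation}\label{e:gain}
G_\psi=2-E\,\frac{(\psi(U)+S-n-2K)^2}{S}\le2 .
\end{equation}
A polynomial estimator of degree $k$ has finite risk if and only if $p>4k-2$, and
then
\begin{equation}\label{e:sure}
nG_\psi=-E\big[V\psi(U)^2+4V^2\psi'(U)\big].
\end{equation}
\end{proposition}
\begin{proof}
Expanding the squares gives
\begin{equation}\label{e:red}
L_\omega(X+(1-\omega)g,\theta)=\omega(1-\omega)\|X-\theta\|^2
+(1-\omega)^2\|X+g-\theta\|^2 .
\end{equation}
So we may take $\omega=0$. Then $\delta_\psi=\phi X/S$ with $\phi=\psi+S-n$. The
risk is finite exactly when $E(\phi^2/S)<\infty$, which for degree $k$ means
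$2k-1<p/2$. Applying $\langle\theta,\nabla_\theta\rangle$ to $Eg(S)$ gives
$E[\langle\theta,X\rangle g(S)]=E[2Kg(S)]$ for bounded $g$, and then for
$g=\phi/S$ by truncation. Hence the risk equals
$E[(\phi-2K)^2/S]+\lambda-E(4K^2/S)$. Since $E[(S-\nu+2)^2/S\mid K]=2$, we obtain
\eqref{e:gain}. For \eqref{e:sure}, expand the square and integrate by parts,
using $f_\nu'(s)=f_\nu(s)(\nu-2-s)/(2s)$ and $du/ds=v^2/n$. The boundary terms
vanish because $p>2k$.
\end{proof}

By \eqref{e:red} and the classical results for $\omega=0$, the MLE is minimax and
is dominated by $\delta_{JS}$. Thus every estimator with nonnegative gain is
minimax. We take as \emph{positive-part estimator}
\[
\delta_+=\omega X+(1-\omega)(1-n/S)_+X .
\]
It corresponds to $\psi=(n-S)_+$, and the same integration by parts gives its
gain
\begin{equation}\label{e:plus}
G_+=E\big[(4-2T^2/V)\ind_{T<0}\big].
\end{equation}
For $\omega=0$ this is the usual positive-part estimator. For $\omega>0$ one may
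also consider $\delta_{JS}^+=(1-(1-\omega)n/S)_+X$, whose function $\psi$ lies
between $0$ and $(n-S)_+$. By \eqref{e:gain},
\[
R_\omega(\delta_+,\theta)\le R_\omega(\delta_{JS}^+,\theta)
\le R_\omega(\delta_{JS},\theta).
\]
An estimator that dominates $\delta_+$ therefore dominates both versions.

\subsection{Polynomial shrinkage estimators}
We begin with nonnegative coefficients, the setting of \cite{lk82,gp92,bth21}.

\begin{proposition}\label{p:mono}
Let $p>4m+2$, $\psi=\sum_{j=1}^m\beta_jv^j$ with all $\beta_j\ge0$, and
$\tilde\psi=\psi-\beta_mv^m$.
\begin{itemize}
\item[i)] $G_\psi\le4m^2/n$ for all $\lambda$.
\item[ii)] If $E_0[V^{m+1}(\psi+\tilde\psi)]\le(4m-1)E_0V^{m+1}$, then
$G_\psi-G_{\tilde\psi}\ge\beta_mEV^{m+1}/n$ for all $\lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
As $-v\psi'\le m\psi$, formula \eqref{e:sure} gives
$nG_\psi\le E[V(4m\psi-\psi^2)]\le4m^2$. It also gives
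$n(G_\psi-G_{\tilde\psi})=\beta_mE[V^{m+1}(4m-\psi-\tilde\psi)]$, and ii) follows
from Lemma \ref{l:mlr}.
\end{proof}

The estimators $\delta^{(2)},\delta^{(3)},\delta^{(4)}$ of \cite{bth21}
correspond to the partial sums of
\[
\psi^\circ=\frac{2(p-6)}{n}\,v+\frac{2(p-10)^2}{n^2}\,v^2
+\frac{2(p^2-28p+188)(p-14)}{n^3}\,v^3 .
\]
For large $p$ the three coefficients lie in $(1,2)$. Since $E_0V^j\to1$ for fixed
$j$, part ii) applies to each of the three steps. So each step is a strict
improvement, and by Jensen's inequality each partial sum satisfies
\begin{equation}\label{e:base}
G_\psi\ge EV^2/n\ge n/(p+\lambda)^2 .
\end{equation}
We shall add to $\psi^\circ$ terms of the form $v^3\chi(u)$, with $\chi$ a
polynomial. By \eqref{e:sure},
\begin{equation}\label{e:add}
n(G_{\psi^\circ+v^3\chi}-G_{\psi^\circ})
=E\big[(12-2\psi^\circ)V^4\chi-V^7\chi^2-4V^5\chi'\big].
\end{equation}
Note that $-12(\bar v^3-1)\le12-2\psi^\circ\le12$ for $v\ge0$. Gains will be
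compared with
\[
W=Ew,\qquad w=V^5(1+T_+)^{-2}.
\]
By Lemma \ref{l:chi}, for large $p$ we have $W\le C$, and
\begin{equation}\label{e:W}
W\ge cp/(\lambda+\sqrt p)^2\qquad\text{for }\lambda\le p .
\end{equation}

For $j\ge1$ write $j+5=N_1+N_2+N_3$, with integers $N_i$ as equal as possible.
Put
\[
P_j=A_{N_1}A_{N_2}A_{N_3},\qquad q_j(u)=j^3\int_u^1P_j(x)\,dx,\qquad
\sigma_m=\sum_{j=1}^mq_j,\qquad \sigma_0=0 .
\]
The polynomial $\sigma_m$ has degree exactly $m$. Consider the estimator of
degree $m+4$ defined by $\psi^\circ+\eta v^3\sigma_m$, where $\eta>0$, and call
its gain $G_m$.

\begin{proposition}\label{p:chain}
Let $H\ge1$. There are $\eta_0,c,C>0$, depending only on $H$, such that for large
$p$, $0<\eta\le\eta_0$ and $1\le m\le\sqrt{H\tau}$:
\begin{itemize}
\item[i)] $G_{m-1}<G_m\le G_{\psi^\circ}+C\eta W$ for all $\lambda$;
\item[ii)] $G_m\ge c\eta\,p/(\lambda+p/m^2+\sqrt p)^2$ for $\lambda\le p$.
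\end{itemize}
\end{proposition}
\begin{proof}
We have $(j+3)/3\le N_i\le j+1$, so $j^2/27\le\kappa_{N_i}\le j^2$. By Lemma
\ref{l:fejer}, $P_j\ge(1+j^2u_+)^{-3}$ for $u\le1$, and $P_j\le C(1+j^2u)^{-3}$
on $[0,1]$. In particular $q_j\ge0$ for $u\le1$. Splitting the sum at
$j=u^{-1/2}$ shows that $\sum_{j\le m}j^3(1+j^2u)^{-3}\le C\min(m^4,u^{-2})$ on
$(0,1]$. Put $z=1+m^2u_+$. Integrating these bounds, we obtain on $[0,1]$
\begin{equation}\label{e:bounds}
q_m\le\frac{Cm}{z^2}\bar v^\tau,\quad
|\sigma_m'|\le\frac{Cm^4}{z^2}\bar v^\tau,\quad
\sigma_m\le\frac{Cm^2}{z}\bar v^\tau,\quad
\sigma_m\le\frac{Cm^4v}{z^2}\bar v^\tau .
\end{equation}
Since $m^2\le H\tau$, Lemma \ref{l:poly} ii) extends \eqref{e:bounds} to all
$u\le1$.

Let $w_m=V^5(1+m^2U_+)^{-3}$. From \eqref{e:add} and \eqref{e:bounds},
\begin{align*}
n(G_m-G_{m-1})
&=\eta E\big[4m^3V^5P_m+(12-2\psi^\circ)V^4q_m
-\eta V^7q_m(\sigma_m+\sigma_{m-1})\big]\\
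&\ge\eta m^3E[w_m(4-B)],
\end{align*}
where $B=C(\bar V^3-1)\bar V^\tau+C\eta\bar V^{2\tau+2}$ is nonincreasing in $S$.
At $\theta=0$, $\bar V\to1$ in probability. Lemma \ref{l:chi} therefore gives,
uniformly in $m$ and for large $p$,
\[
E_0(w_mB)\le E_0(\bar V^5B)\le o(1)+C\eta,\qquad
E_0w_m\ge E_0\ind_{T\le0}\ge1/3 .
\]
By Lemma \ref{l:mlr}, for small $\eta_0$ and large $p$,
\begin{equation}\label{e:step}
n(G_m-G_{m-1})\ge\eta m^3Ew_m>0\qquad\text{for all }\lambda .
\end{equation}
Next, $m^2/z\le H\tau/(1+t_+)$. So \eqref{e:add} and \eqref{e:bounds} give
\[
G_m-G_{\psi^\circ}\le\frac\eta nE\big[12V^4\sigma_m+4V^5|\sigma_m'|\big]
\le C\eta E(w\bar V^\tau)\le C\eta W .
\]
The last step is Lemma \ref{l:mlr}, with $E_0(w\bar V^\tau)\le C$ and
$E_0w\ge1/3$. This proves i).

Let $\lambda\le p$ and $\rho=(\lambda+\sqrt p)/p\le2$. By Lemma \ref{l:chi} iii),
$Ew_j\ge c$ for $j\le\lceil\rho^{-1/2}\rceil$. Summing \eqref{e:step} and using
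$G_{\psi^\circ}\ge0$ gives $G_m\ge c\eta\min(m^4,\rho^{-2})/p$, which implies
ii).
\end{proof}

To dominate the positive-part estimator we use the problem that appears in the
limit $p\to\infty$: estimating $\mu\ge0$ from $Z\sim N(\mu,1)$. Write $\EE_\mu$
for expectation in this model, and put
\[
r_\mu(h)=\EE_\mu(Z+h(Z)-\mu)^2,\qquad h_+(t)=t_-,\qquad
\ell(t)=\int_t^\infty A(x)^2dx .
\]
Then $Z+h_+(Z)=Z_+$, and
\[
r_\mu(h_+)\le r_\mu(0)=1,\qquad r_0(h_+)=\tfrac12,\qquad
r_\mu(h_+)=1+o(\mu^{-2})\quad(\mu\to\infty).
\]
We call a function \emph{regular}, with \emph{tail coefficient}
$\alpha\in(0,1/2]$, if it is given in the form
\begin{equation}\label{e:reg}
h(t)=Q(t)F(t/j)^j+\alpha\ell(t),
\end{equation}
where $Q$ is a polynomial and $j\ge\deg Q+4$ is an integer.

Shao and Strawderman \cite{ss96} found estimators that dominate $Z_+$. We need
improvements of the special form \eqref{e:reg} that are strict at every $\mu$.
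They are provided by the next lemma, proved in the Appendix.

\begin{lemma}\label{l:limit}
\begin{itemize}
\item[i)] There are $c>0$ and regular functions $h_1,h_2$, with tail coefficients
$\alpha_1<\alpha_2$, such that
$r_\mu(h_2)<r_\mu(h_1)\le r_\mu(h_+)-c(1+\mu)^{-2}$ for all $\mu\ge0$.
\item[ii)] Let $h_0\in\{0,h_+\}$, and let $g$ be measurable with
$r_\mu(g)\le r_\mu(h_0)$ for all $\mu\ge0$. For all $\eps,M>0$ there is a regular
$h$ such that $r_\mu(h)<r_\mu(h_0)$ for all $\mu\ge0$, and
$r_\mu(h)\le r_\mu(g)+\eps$ for $\mu\le M$.
\end{itemize}
\end{lemma}

Given a regular $h$, let $N=\lceil\sqrt{3\tau}\,\rceil$ and
$N'=\lceil\sqrt{3\tau/j}\,\rceil$. Consider the estimator defined by
\begin{gather*}
\psi[h](u)=\psi^\circ+2\tau v^3h^p(\tau u),\\
h^p(t)=\Big(1-\frac t\tau\Big)Q(t)F_{N'}(t/\tau)^j
+\alpha\int_t^\tau A_N(x/\tau)^2dx .
\end{gather*}
The superscript $p$ is an index. For fixed $h$, $\psi[h]$ is a polynomial of
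degree $O(\sqrt\tau)=O(p^{1/4})$. The square root here is the one familiar from
polynomial approximation of $e^{-t}$ on $[0,\tau]$; see \cite{sv13}. We put
\[
\Delta_h=G_{\psi[h]}-G_{\psi^\circ}\ \ (h\text{ regular}),\qquad
\Delta_{h_+}=G_+,\qquad\Delta_0=0 .
\]

\begin{proposition}\label{p:transfer}
\begin{itemize}
\item[i)] Let $h$ be $0$, $h_+$ or regular. If $p\to\infty$ and
$\lambda/(2\tau)\to\mu<\infty$, then $\Delta_h\to2-2r_\mu(h)$.
\item[ii)] Let $h$ be regular, and let $\tilde h$ be $0$, $h_+$, or regular with
a smaller tail coefficient. Suppose that $r_\mu(h)<r_\mu(\tilde h)$ for all
$\mu\ge0$. Then there is $c>0$ such that $\Delta_h\ge\Delta_{\tilde h}+cW$ for
all large $p$ and all $\lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Constants may depend on $h$ and $\tilde h$. Let $h$ be regular. We have
$\kappa_N/\tau\to1$ and $\kappa_{N'}/\tau\to1/j$. By Lemma \ref{l:fejer} and
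dominated convergence, $h^p\to h$ and $(h^p)'\to h'$ locally uniformly.

On $[0,\tau]$ we have $0\le F_{N'}(t/\tau)\le C/(1+t)$, and the derivative of
$F_{N'}(t/\tau)$ in $t$ is bounded by Lemma \ref{l:poly} i). Hence the first term
of $h^p$ is $O(v(1+t)^{-4})$ and its derivative is $O((1+t)^{-3})$. In the second
term, $A_N(x/\tau)\le1$, and $A_N(x/\tau)=(1+o(1))/x$ as $x,p\to\infty$ with
$x\le\tau$. Since $\int_t^\tau x^{-2}dx=v/t$, we get
\begin{equation}\label{e:tail}
h^p(t)=(\alpha+o(1))\frac vt,\qquad (h^p)'(t)=-\frac{\alpha+o(1)}{t^2}
\qquad(t,p\to\infty,\ t<\tau).
\end{equation}
These bounds also show that $h^p$ and $(h^p)'$ are uniformly bounded on
$[0,\tau]$. By Lemma \ref{l:poly} ii), $|h^p|+|(h^p)'|\le C\bar v^\tau$ for all
$t\le\tau$.

Formula \eqref{e:add} gives $\Delta_h=E\Gamma_h(T)$, where
\[
\Gamma_h=\tau^{-1}(12-2\psi^\circ)v^4h^p-2v^7(h^p)^2-4v^5(h^p)'.
\]
Put also $\Gamma_0=0$ and, following \eqref{e:plus},
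$\Gamma_{h_+}=(4-2t^2/v)\ind_{t<0}$. In all three cases
$|\Gamma_h|\le C\bar v^{3\tau}$; for $h_+$ use $t_-\le\bar v^\tau$. Also
$\Gamma_h\to-2h^2-4h'$ locally uniformly. Lemma \ref{l:chi} gives convergence in
law and uniform integrability, so $\Delta_h\to-\EE_\mu(2h^2+4h')$. By Stein's
identity this limit is $2-2r_\mu(h)$, which proves i).

For ii), let $\tilde\alpha$ be the tail coefficient of $\tilde h$, with
$\tilde\alpha=0$ if $\tilde h\in\{0,h_+\}$. Put $a=\alpha-\tilde\alpha>0$. For
$0<t<\tau$ we have $v\le1$ and $12-2\psi^\circ\ge0$. Thus \eqref{e:tail} provides
$L>0$ such that, for large $p$ and $L\le t<\tau$,
\[
\Gamma_h-\Gamma_{\tilde h}
\ge\frac{v^5}{t^2}\big[4a-2a(\alpha+\tilde\alpha)-a\big]\ge\frac{av^5}{t^2}.
\]
On $\{T\le L\}$ the weight $w$ is bounded below. Consequently
\[
\Delta_h-\Delta_{\tilde h}\ge E[w(a-B)],\qquad
B=C\bar V^{3\tau}\ind_{T\le L},
\]
and $B$ is nonincreasing in $S$. For $\lambda=2\tau M$ and $p\to\infty$,
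\[
\frac{E(wB)}{Ew}\longrightarrow
C\,\frac{\EE_M[(1+Z_+)^{-2}e^{3Z_-}\ind_{Z\le L}]}{\EE_M(1+Z_+)^{-2}}.
\]
As $M\to\infty$ the numerator decays exponentially, while the denominator has
order $M^{-2}$. Fix $M$ so that this limit is less than $a/2$. By Lemma
\ref{l:mlr}, for large $p$ we have $\Delta_h-\Delta_{\tilde h}\ge aW/2$ for all
$\lambda\ge2\tau M$. For the remaining $\lambda$, part i) and compactness give
\[
\liminf_{p\to\infty}\ \inf_{\lambda\le2\tau M}(\Delta_h-\Delta_{\tilde h})
\ge2\min_{0\le\mu\le M}\big(r_\mu(\tilde h)-r_\mu(h)\big)>0 .
\]
Since $W\le C$, the proof is complete.
\end{proof}

\begin{theorem}\label{t:main}
There are absolute constants $c,C,p_0>0$ with the following property. For every
$p\ge7$ and $0\le\omega<1$ there are polynomial estimators
$\delta_1=\delta_{JS},\delta_2,\delta_3,\dots$, with $\delta_k$ of degree exactly
$k$ for each $k$ such that $p>4k-2$, which satisfy, for all $\theta$ and $k\ge2$:
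\begin{itemize}
\item[i)] $R_\omega(\delta_k,\theta)<R_\omega(\delta_{k-1},\theta)$;
\item[ii)] $\displaystyle R_\omega(\delta_k,\theta)\le
R_\omega(\delta_{JS},\theta)-
\frac{c(1-\omega)^2p}{(\|\theta\|^2+p/k^2+\sqrt p)^2}$;
\item[iii)] if $k\ge Cp^{1/4}$, then
$\displaystyle R_\omega(\delta_k,\theta)\le R_\omega(\delta_+,\theta)-
\frac{c(1-\omega)^2p}{(\|\theta\|^2+\sqrt p)^2}$.
\end{itemize}
For $p\ge p_0$, the terms $\delta_2,\delta_3,\delta_4$ are the estimators
$\delta^{(2)},\delta^{(3)},\delta^{(4)}$ of \cite{bth21}.
\end{theorem}
\begin{proof}
Suppose first that $p$ is large. Take $h_1,h_2$ from Lemma \ref{l:limit} i), and
put $\phi_x=(1-x)\psi[h_1]+x\psi[h_2]$. By Proposition \ref{p:transfer} ii),
there is an absolute constant $c_1>0$ such that
\begin{equation}\label{e:two}
G_{\phi_0}\ge G_{\psi^\circ}+G_++c_1W,\qquad G_{\phi_1}\ge G_{\phi_0}+c_1W .
\end{equation}
By \eqref{e:gain},
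$G_{\phi_x}=(1-x)G_{\phi_0}+xG_{\phi_1}+x(1-x)E[(\phi_1-\phi_0)^2/S]$. Therefore
\begin{equation}\label{e:seg}
G_{\phi_{x'}}-G_{\phi_x}\ge(x'-x)c_1W\qquad(0\le x<x'\le1/2).
\end{equation}
Choose absolute constants $C_1$ and $H\ge1$ such that
$k_1=\lceil C_1p^{1/4}\rceil$ satisfies $\deg\phi_x\le k_1-2$ and
$k_1^2\le H\tau$. Fix $\eta\le\eta_0$ so that $C\eta\le c_1/4$ in Proposition
\ref{p:chain} i). Define $\delta_k=\delta_{\psi_k}$, where
\[
\psi_k=\begin{cases}
\text{the sum of the first $k-1$ terms of }\psi^\circ,&k\le4,\\
\psi^\circ+\eta v^3\sigma_{k-4},&5\le k<k_1,\\
\phi_{k/p}+\eps v^{k-1},&k_1\le k<(p+2)/4 .
\end{cases}
\]
The degree of $\delta_k$ is exactly $k$. We choose $\eps\in(0,1)$, depending on
$p$, as follows. For $k\ge k_1$, formula \eqref{e:sure}, Lemma \ref{l:mlr} and
the condition $2k-1<p/2$ give, with constants depending on $p$,
\[
|G_{\psi_k}-G_{\phi_{k/p}}|\le C_p\,\eps\,E(V^5+V^{2k-1})
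\le C_p'\,\eps\,EV^5\le C_p'(1+\tau)^2\eps\,W .
\]
Take $\eps$ so small that this is at most $c_1W/(4p)$. Then \eqref{e:two} and
\eqref{e:seg} show that $G_{\psi_k}>G_{\psi_{k-1}}$ for $k>k_1$, and that
\begin{equation}\label{e:top}
G_{\psi_k}\ge G_{\psi^\circ}+G_++c_1W/2\qquad(k\ge k_1).
\end{equation}
Since $G_{\psi_{k_1-1}}\le G_{\psi^\circ}+c_1W/4$ and $G_+\ge0$, the step
$k=k_1$ is also strict. The earlier steps are strict by Propositions
\ref{p:mono} and \ref{p:chain}. This proves i).

Part iii) follows from \eqref{e:top}, using \eqref{e:W} when $\lambda\le p$ and
\eqref{e:base} when $\lambda>p$. It implies ii) for $k\ge k_1$. For $5\le k<k_1$
and $\lambda\le p$, part ii) follows from Proposition \ref{p:chain} ii), since
$k-4\ge k/5$. If $k\le4$ or $\lambda>p$, it follows from \eqref{e:base} and i).

There remain finitely many dimensions $7\le p<p_0$. For these take
$\psi_k=\beta(v+\dots+v^{k-1})$, with $\beta>0$ so small that Proposition
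\ref{p:mono} ii) applies at every step. Then i) holds and
$G_{\psi_k}\ge\beta n/(p+\lambda)^2$. This gives ii) after decreasing $c$. Part
iii) is void in these dimensions once $C\ge p_0$.
\end{proof}

\subsection{Optimality of the polynomial estimators}
At $\theta=0$, Theorem \ref{t:main} gives a gain of at least $c\min(1,k^4/p)$. To
see that this order cannot be improved, we use a necessary condition for
dominating $\delta_{JS}$. Its proof, in the Appendix, follows the differential
inequality method of Hodges and Lehmann \cite{hl51} and Stein \cite{s56}.

\begin{lemma}\label{l:nec}
Let $\psi$ be measurable, with $G_\psi(\lambda)\ge0$ for all $\lambda$. Put
$y(\lambda)=E\psi(1-n/S')$, where $S'\sim\chi^2_n(\lambda)$. Then, for
$\lambda>0$,
\[
0\le y(\lambda)\le\frac4{\log(1+\lambda/n)},\qquad
G_\psi(\lambda)^2\le\frac{256}{\sqrt p\,\log(1+\lambda/n)} .
\]
\end{lemma}

\begin{theorem}\label{t:upper}
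There are absolute constants $c,C>0$ such that the following holds.
\begin{itemize}
\item[i)] If a polynomial estimator $\delta$ of degree at most $k$ dominates
$\delta_{JS}$, then for all $\theta$
\[
R_\omega(\delta_{JS},\theta)-R_\omega(\delta,\theta)
\le(1-\omega)^2\min(2,Ck^4/p).
\]
\item[ii)] For all large $p$, the least degree of a polynomial estimator that
dominates $\delta_+$ lies between $cp^{1/4}$ and $Cp^{1/4}$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Write $\delta=\delta_\psi$, and let $\eps_0$ be a small absolute constant. If
$k^2>\eps_0\tau$, the bound $G_\psi\le2$ suffices. So assume $k^2\le\eps_0\tau$;
in particular $p$ is large. Let $M=\max_{[0,1]}|\psi|$. By Lemma \ref{l:poly},
\begin{equation}\label{e:der}
|\psi'(u)|\le Ck^2M\bar v^\tau\qquad(u\le1).
\end{equation}
By Markov's inequality, $\psi$ varies by at most $M/2$ on $[0,1/(4k^2)]$. Hence
there is $u_0\in[1/(4k^2),1)$ with $|\psi(u_0)|\ge M/2$. Choose $\lambda$ with
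$\lambda/(n+\lambda)=u_0$. Then $\log(1+\lambda/n)\ge u_0$, and Lemma \ref{l:nec}
gives $|y(\lambda)|\le16k^2$.

Put $V'=n/S'$, so that $1-V'-u_0=V'(S'-n-\lambda)/(n+\lambda)$. The variable $S'$
is stochastically larger than $\chi^2_n$, and $f_n=vf_p$. Lemma \ref{l:chi} i)
therefore gives $E\max(V',1)^{2\tau+2}\le C$. By \eqref{e:der} and the
Cauchy--Schwarz inequality,
\[
|y(\lambda)-\psi(u_0)|\le Ck^2M\,\frac{\sqrt{2n+4\lambda}}{n+\lambda}
\le C\eps_0M\le M/4 .
\]
Thus $M\le64k^2$. Now \eqref{e:sure} and \eqref{e:der} give, at every $\theta$,
$nG_\psi\le4E[V^2|\psi'|]\le Ck^4$.

ii) The upper bound is Theorem \ref{t:main} iii). By Proposition
\ref{p:transfer} i), $G_+(0)\to1$ as $p\to\infty$, so the lower bound follows
from i).
\end{proof}

Finally we compare polynomials with arbitrary shrinkage factors.

\begin{theorem}\label{t:complete}
For every $\eps>0$ there is $C_\eps$ such that the following holds for
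$p\ge C_\eps$ and $0\le\omega<1$. Let $\delta_*$ be $\delta_{JS}$ or $\delta_+$.
Let $\delta$ be any spherically symmetric estimator with
$R_\omega(\delta,\theta)\le R_\omega(\delta_*,\theta)$ for all $\theta$. Then
there is a polynomial estimator $\tilde\delta$, of degree at most
$C_\eps p^{1/4}$, such that for all $\theta$
\[
R_\omega(\tilde\delta,\theta)<R_\omega(\delta_*,\theta)
\quad\text{and}\quad
R_\omega(\tilde\delta,\theta)\le R_\omega(\delta,\theta)+(1-\omega)^2\eps .
\]
\end{theorem}
\begin{proof}
Let $h_0=0$ or $h_0=h_+$, according to $\delta_*$, so that the gain of $\delta_*$
is $\Delta_{h_0}$. Suppose the statement fails. Then there are dimensions
$p_i\to\infty$ and functions $\psi_i$, with $G_{\psi_i}\ge\Delta_{h_0}\ge0$, for
which no polynomial estimator of degree at most $ip_i^{1/4}$ has the required
properties. Put $g_i(t)=\psi_i(t/\tau)/(2\tau)$. Formula \eqref{e:gain} becomes
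\begin{equation}\label{e:scaled}
1-G_{\psi_i}/2=E\big[V\,(g_i(T)+T/V-K/\tau)^2\big].
\end{equation}
Taking $\lambda=0$ and using Lemma \ref{l:chi} ii), we see that for each $L$ the
functions $g_i$ are eventually bounded in $L^2[-L,L]$. Pass to a subsequence that
converges weakly in each of these spaces to a function $g$.

Let $\lambda_i/(2\tau)\to\mu<\infty$, possibly along a further subsequence. On
$\{|T|\le L\}$, $V\to1$ uniformly and $T/V-K/\tau-(T-\mu)\to0$ in $L^2$. By Lemma
\ref{l:chi} ii) and weak lower semicontinuity, the lower limit of
\eqref{e:scaled} is at least $\int_{-L}^L(g(t)+t-\mu)^2\varphi(t-\mu)\,dt$.
Letting $L\to\infty$ gives
\begin{equation}\label{e:lsc}
\limsup_iG_{\psi_i}(\lambda_i)\le2-2r_\mu(g).
\end{equation}
Together with Proposition \ref{p:transfer} i), this shows that
$r_\mu(g)\le r_\mu(h_0)$ for all $\mu\ge0$.

We have $\sqrt p\log(1+2\tau M/n)\to\sqrt2\,M$. By Lemma \ref{l:nec} we can thus
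fix $M$ such that $G_{\psi_i}\le\eps$ for $\lambda\ge2\tau M$ and large $i$. Take
$h$ from Lemma \ref{l:limit} ii), with this $M$ and with $\eps/4$. By Proposition
\ref{p:transfer} ii), for large $i$,
\[
G_{\psi[h]}\ge\Delta_h>\Delta_{h_0}\ge0\qquad\text{for all }\lambda .
\]
In particular $G_{\psi_i}-G_{\psi[h]}\le\eps$ for $\lambda\ge2\tau M$. By
\eqref{e:lsc}, Proposition \ref{p:transfer} i) and compactness,
\[
\limsup_i\ \sup_{\lambda\le2\tau M}(G_{\psi_i}-G_{\psi[h]})
\le2\sup_{0\le\mu\le M}\big(r_\mu(h)-r_\mu(g)\big)\le\eps/2 .
\]
So $\delta_{\psi[h]}$ has both required properties for large $i$. Its degree is
$O(p_i^{1/4})$, which is a contradiction.
\end{proof}

\section{Numerical results}
The advantage of coefficients of both signs is already visible in degree $4$. Let
$\delta^\ast$ be defined by $\psi=7v-18v^2+18v^3$. By \eqref{e:sure},
$nG_\psi=E[V^2\Pi(V)]$, where
\[
\Pi(v)=28-193v+468v^2-576v^3+648v^4-324v^5 .
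\]
With $x=3v-1$ we have $3\Pi=3+3x+68x^2-8x^3+4x^4-4x^5$. This is positive for
$-1\le x\le0$, and its quotient by $x^2$ is decreasing for $x>0$. So $\Pi$ changes
sign once on $(0,\infty)$, from positive to negative. Apply Lemma \ref{l:mlr}
with weight $V^2|\Pi|$ and $B=-\operatorname{sign}\Pi$. It shows that
$\delta^\ast$ dominates $\delta_{JS}$ whenever $G_\psi(0)>0$.

Table 1 gives $nG_\psi(0)$, computed from the exact moments in Lemma \ref{l:chi}
i). The values do not depend on $\omega$.

\begin{table}[ht]
\centering
\caption{$(p-2)$ times the gain at $\theta=0$}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&$\delta^{(2)}$&$\delta^{(3)}$&$\delta^{(4)}$&$\delta^\ast$\\ \hline
$102$&3.92&7.44&10.32&26.80\\ \hline
$1002$&3.99&7.94&11.82&49.73\\ \hline
$p\to\infty$&4&8&12&51\\ \hline
\end{tabular}
\end{table}

By Proposition \ref{p:mono} i), no choice of nonnegative coefficients in degree
$4$ gives more than $36$. The estimator $\delta^\ast$ exceeds this bound in the
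last two rows.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{l:fejer}]
Let $u=\sin^2x$. From $F_N(u)=N^{-2}\sum_{i,j=1}^N\cos(2(i-j)x)$ we get
\[
1-F_N(u)=\frac{2u}{N^2}\sum_{i\ne j}(i-j)^2F_{|i-j|}(u),\qquad
\frac2{N^2}\sum_{i\ne j}(i-j)^2=\kappa_N .
\]
So $A_N$ is a convex combination of $F_1,\dots,F_{N-1}$. Each $F_l$ lies in
$[0,1]$ on $[0,1]$, and $F_l(-\sinh^2y)=\sinh^2(ly)/(l^2\sinh^2y)\ge1$. Hence
$A_N\le1$ on $[0,1]$ and $A_N\ge1$ for $u\le0$. The bound $A_N\le1/(\kappa_Nu)$
follows from $F_N\ge0$.

The two remaining inequalities on $[0,1]$ are both equivalent to
\[
N^2\csc^2Nx-\csc^2x\ge\kappa_N\qquad(0<x\le\pi/2).
\]
For $x<\pi/N$ this follows from the expansion
$\csc^2x=x^{-2}+\frac13+\sum_{i\ge1}c_ix^{2i}$, valid on $(0,\pi)$, in which all
$c_i>0$. For $x\ge\pi/N$ we have $\csc^2x\le N^2/4$, so the left side is at least
$3N^2/4$.

The limits follow from $N\arcsin\sqrt{t/\kappa_N}\to\sqrt{3t}$. They give the
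bound on $F$ for $t\ge0$. The bound for $t\le0$ follows from
$1\le\sinh y/y\le e^{y^2/6}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
By Lemma \ref{l:fejer}, $\ell(t)\sim1/t$ and $\ell'(t)\sim-1/t^2$ as
$t\to+\infty$, and $\ell+|\ell'|\le Ce^{2|t|}$ for $t\le0$. Let $\mathcal F$ be
the vector space of measurable $g$ with
$\sup_{\mu\ge0}(1+\mu)^6\EE_\mu g^2<\infty$. It contains $h_+$, the continuous
functions with compact support, and the first term of \eqref{e:reg}. We shall use
the bound
\begin{equation}\label{e:dom}
\varphi(t-\mu)\le C_M\big(\varphi(t)+\varphi(t-M)\big)\qquad(0\le\mu\le M).
\end{equation}

\emph{An approximation property.} We claim that for $g\in\mathcal F$,
$0<\alpha\le1/2$ and $\eps>0$ there is a regular $h$, with tail coefficient
$\alpha$, such that
\begin{equation}\label{e:approx}
|r_\mu(h)-r_\mu(g+\alpha\ell)|\le\eps(1+\mu)^{-2}\qquad(\mu\ge0).
\end{equation}
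Let $\|g\|_*=\sup_\mu(1+\mu)^2(\EE_\mu g^2)^{1/2}$. The risk
$r_\mu(g+\alpha\ell)$ is bounded in $\mu$. By Minkowski's inequality, it is
therefore enough to approximate $g$ in this norm by functions $Q(t)F(t/j)^j$.

First, $\|g\ind_{|t|>L}\|_*\to0$ as $L\to\infty$. Indeed, large $\mu$ are
controlled by the definition of $\mathcal F$, and bounded $\mu$ by \eqref{e:dom}.
On functions supported in a fixed bounded interval, $\|\cdot\|_*$ is at most a
multiple of the $L^2(\mathbb R)$ norm. We may thus assume that $g$ is continuous
with compact support.

Apply Lemma \ref{l:bern} to $g(t)e^t$. For any $\zeta>0$ it gives $Q$ with
\[
|Q(t)e^{-t}-g(t)|\le\zeta\,(e^{-t/2}+e^{-3t/2}),
\]
and the right side has norm $C\zeta$. With $Q$ fixed, $Q(t)(F(t/j)^j-e^{-t})$
tends to $0$ locally uniformly as $j\to\infty$, because $F(t)=1-t+O(t^2)$. For
$j\ge\deg Q+4$ its absolute value is at most $C(1+t)^{-4}$ when $t\ge0$, since
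$(1+t/j)^{-j}$ decreases in $j$. It is at most $Ce^{2|t|}$ when $t\le0$. Its
quotient by $(1+t_+)^{-2}e^{3t_-}$ therefore tends to $0$ uniformly. This last
function has finite norm, so the claim follows.

\emph{Proof of i).} As in \cite{ss94,ss96}, we perturb the truncated estimator.
Put $J_\mu(g)=\EE_\mu[(Z_+-\mu)g(Z)]$, so that
\begin{equation}\label{e:quad}
r_\mu(h_++xg)=r_\mu(h_+)+2xJ_\mu(g)+x^2\EE_\mu g^2 .
\end{equation}
Let $b_1,b_2\ge0$ be nonzero continuous functions supported in $[1,2]$ and
$[-2,-1]$ respectively. Since $J_0(b_1)>0$, we can fix $M_1$ with
$J_0(\ell-M_1b_1)<0$. By Stein's identity $J_\mu(\ell)=\EE_\mu(\ell'+Z_-\ell)$.
Hence $\mu^2J_\mu(\ell-M_1b_1)\to-1$ as $\mu\to\infty$. It follows that
$J_\mu(\ell-M_1b_1)$ is negative outside a compact subinterval of $(0,\infty)$.

Now $J_\mu(b_2)=-\mu\EE_\mu b_2$ vanishes at $0$ and is negative for $\mu>0$. For
large $M_2$, the function $g=\ell-M_1b_1+M_2b_2$ therefore satisfies
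\[
J_\mu(g)\le-c_2(1+\mu)^{-2},\qquad \EE_\mu g^2\le C_2(1+\mu)^{-2}
\qquad(\mu\ge0),
\]
for some $c_2,C_2>0$. Take $x=\min(1/4,c_2/(3C_2))$. By \eqref{e:quad}, each of
the steps from $h_+$ to $h_++xg$ and from $h_++xg$ to $h_++2xg$ lowers $r_\mu$ by
at least $xc_2(1+\mu)^{-2}$. Apply \eqref{e:approx} to these two functions, with
$\alpha_1=x$, $\alpha_2=2x$ and $\eps=xc_2/4$.

\emph{Proof of ii).} From $r_\mu(g)\le1$ we get $\EE_\mu g^2\le4$. For $\mu>0$,
the function $b(\mu)=\EE_\mu g$ satisfies
\begin{equation}\label{e:ric}
b^2+2b'\le\EE_\mu[g^2+2(Z-\mu)g]\le0 .
\end{equation}
If $b$ were negative at some point, it would remain negative from there on, with
$(1/b)'\ge1/2$. This is impossible, so $b\ge0$.

For $0<x<1$ put $g_x(t)=g(t)e^{-xt_+}$. We have $e^{-2xt_+}\le e^{-xt}$ and
\[
e^{-xt}\varphi(t-\mu)=e^{-x\mu+x^2/2}\varphi(t-\mu+x).
\]
Hence $\EE_\mu g_x^2\le4e^{-x\mu+x^2/2}$ for $\mu\ge1$, and $g_x\in\mathcal F$.
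For $\mu\ge2$,
\[
r_\mu(g_x)-1\le\EE_\mu\big[e^{-xZ}(g^2+2(Z-\mu)g)\big]
+2\EE_\mu\big[|Z-\mu|\,|g|\,e^{-Z}\ind_{Z<0}\big].
\]
The first term equals $e^{-x\mu+x^2/2}\,[r_{\mu-x}(g)-1-2xb(\mu-x)]$, which is at
most $0$. For $t<0$ we have $e^{-t}\varphi(t-\mu)\le e^{-\mu^2/2}\varphi(t)$, so
the second term is at most $4\sqrt{1+\mu^2}\,e^{-\mu^2/2}$. Thus
$r_\mu(g_x)\le r_\mu(h_0)+o(\mu^{-2})$ as $\mu\to\infty$, uniformly in $x$.

By \eqref{e:dom} and dominated convergence, $r_\mu(g_x)\to r_\mu(g)$ as $x\to0$,
uniformly for bounded $\mu$. So for any $\zeta>0$ we can choose $x$ such that
\[
r_\mu(g_x)\le r_\mu(h_0)+\zeta(1+\mu)^{-2}\ \ (\mu\ge0),\qquad
r_\mu(g_x)\le r_\mu(g)+\zeta\ \ (\mu\le M).
\]
Let $h_1$ and $c$ be as in i). Take $0<\gamma<\min(1,\eps/3)$ and
$\zeta=\gamma\min(1,c/2)$. By convexity, $\tilde g=(1-\gamma)g_x+\gamma h_1$
satisfies
\[
r_\mu(\tilde g)\le r_\mu(h_0)-\tfrac12\gamma c(1+\mu)^{-2}\ \ (\mu\ge0),\qquad
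r_\mu(\tilde g)\le r_\mu(g)+2\gamma\ \ (\mu\le M).
\]
Since $\tilde g-\gamma\alpha_1\ell\in\mathcal F$, property \eqref{e:approx} gives
the required regular function.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:nec}]
Let $D=E(\psi^2/S)$. By \eqref{e:gain} and Minkowski's inequality, $D\le8$. Put
$y_j=\int_0^\infty\psi(1-n/s)f_{n+2j}(s)\,ds$, so that $y=Ey_K$. Recall that
$\nu=p+2K$, $f_{\nu-2}=f_\nu\,(\nu-2)/s$ and $f_{\nu+2}=f_\nu\,s/\nu$. Thus
$y=E[\psi\,(\nu-2)/S]$. By the Cauchy--Schwarz inequality, the Poisson series for
$y$ converges absolutely for every $\lambda$, and $y^2\le(n+\lambda)D$.
Differentiating this series gives
\begin{align*}
y'&=\tfrac12E(y_{K+1}-y_K)=\tfrac12E[\psi\,(S-\nu+2)/S],\\
y''&=\tfrac14E(y_{K+2}-2y_{K+1}+y_K)=\tfrac14E(\psi\Lambda),
\qquad\Lambda=\frac S\nu-2+\frac{\nu-2}S .
\end{align*}
Expanding \eqref{e:gain}, we find $G_\psi=-D-4y'$. Hence
\[
4y'\le-G_\psi-\frac{y^2}{n+\lambda}\le0 .
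\]
So $y$ is nonincreasing, and $(1/y)'\ge1/(4(n+\lambda))$ wherever $y\ne0$. As
after \eqref{e:ric}, this forces $y\ge0$. If $y(\lambda)>0$, integration over
$[0,\lambda]$ gives $1/y(\lambda)\ge\frac14\log(1+\lambda/n)$. This is the first
assertion.

The chi-square moments give $E(S\Lambda^2\mid K)=8/\nu$. Therefore
$|y''|\le\frac14\sqrt{8D/p}\le2/\sqrt p$, and for all $x\ge0$
\[
0\le y(\lambda+x)\le y(\lambda)+xy'(\lambda)+x^2/\sqrt p .
\]
Minimizing in $x$ gives $(y')^2\le4y/\sqrt p$. Since $0\le G_\psi\le-4y'$, we get
$G_\psi^2\le64y/\sqrt p$, and the second assertion follows.
\end{proof}

\section*{Conclusion}
Under the balanced loss, and in particular under quadratic loss, we have built a
strictly improving sequence of polynomial shrinkage estimators that runs through
all degrees with finite risk. The largest gain that a polynomial improvement of
degree $k\ge2$ can achieve has order $\min(1,k^4/p)$. A degree of order $p^{1/4}$
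is necessary and sufficient to dominate the positive-part estimator. The same
order suffices to match any spherically symmetric improvement within a fixed
error. We have not evaluated the absolute constants, and the last two statements
are proved for sufficiently large $p$ only. It would be of interest to find the
smallest dimension in which a polynomial estimator dominates the positive-part
estimator, and to treat an unknown variance.

\end{document}
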